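# One Model Suffices to Axiomatize Baseline Shapley

Claude

*Autonomous unpublished manuscript*

## Abstract

Sundararajan and Najmi characterize Baseline Shapley (BShap) by Efficiency, Linearity, Dummy, Symmetry, Demand Monotonicity and Affine Scale Invariance. Their result, like the cost-sharing theorem behind it, concerns differentiable models. It requires every attribution of every model to be exactly independent of the units of the features.

We show that independence of units is needed for only **one** model, which can be any model of two interacting features. It also need not be exact. If changes of units move the normalized attribution of this model by at most $\epsilon$, then on every model the attribution of a feature is within $d\epsilon$ of BShap, relative to the range of its marginal effects. Here $d$ counts the features with which it interacts. The bound is attained.

The result covers smooth models and ReLU networks. It also covers tree ensembles when the baseline avoids the split thresholds, and uniqueness fails without that condition.

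## 1 Motivation and Related Work

An attribution method divides the change in a model's score, between a baseline and an explicand, among the features. A uniqueness theorem helps us choose such a method, provided that it covers the models we use and tolerates small violations of its axioms. We study both questions for BShap. The closest earlier results, in chronological order, are these.

1. Sprumont [11] characterizes Shapley-Shubik, the cost-sharing form of BShap, using invariance under essentially all increasing changes of scale.
2. Friedman and Moulin [3] use only linear changes of scale, together with Demand Monotonicity. They work with smooth non-decreasing costs and non-negative shares. Their serial method shows that scale invariance cannot simply be deleted. The fixed-flow methods of Moulin and Sprumont [8] form a larger family containing both Shapley-Shubik and the serial method.
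3. Sun and Sundararajan [13] prove uniqueness in the attribution setting for sums of multilinear and additively separable models.
4. Sundararajan and Najmi [14, Corollary 4.3] transfer the theorem of [3] to arbitrary baselines and to models with bounded derivatives. This is the result we improve.
5. Lundstrom, Huang and Razaviyayn [6] point out that such transfers rely on a sign condition implicit in cost-sharing. They extend Friedman's path representation [2] to ReLU networks when the paths spend no time on the kinks. Lundstrom and Razaviyayn [7] give several characterizations of Integrated Gradients in this setting.

These characterizations of BShap impose exact invariance on all models. We keep invariance under shifts and sign changes, which only serves to move the baseline to the origin, and we test rescaling on a single model. Theorem 4.1 bounds the distance to BShap in terms of the outcome of that test. Its case $\epsilon=0$ contains the BShap theorem of [14] and extends it to non-differentiable networks, with no condition on the kinks. Theorem 4.3 shows that the constant is optimal, and Theorem 4.5 treats tree ensembles. We know of no earlier single-model or quantitative version of the characterization.

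Several ingredients are borrowed. The representation of shares by measures, and its behaviour under Demand Monotonicity, go back to [3]. We reprove both for our model classes. The induction in Lemma 3.4 is in the style of Young [15]. Lemma 3.5 uses Strassen's coupling theorem [12] and the random rounding behind Owen's multilinear extension [9].

## 2 Preliminaries

The features are $N=\{1,\dots,n\}$. A **problem** $(x,x',f)$ consists of an explicand $x\in\mathbb R^n$, a baseline $x'\in\mathbb R^n$ and a model $f:\mathbb R^n\to\mathbb R$, whose argument we write as $u$. A method $A$ gives feature $i$ the attribution $A_i(x,x',f)$. The **active set** of the problem is $\{j:x_j\ne x'_j\}$. When $i$ is fixed, $Q$ denotes the box with opposite corners $x'_{-i}$ and $x_{-i}$.

### 2.1 Baseline Shapley (BShap)

Fix $i$ and draw a uniformly random ordering of $N$. For $j\ne i$, let $Z_j=x_j$ if $j$ precedes $i$, and $Z_j=x'_j$ otherwise. We call $Z$ the **Shapley corner** of $Q$. BShap is the Shapley value [10] given by
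$$bs_i(x,x',f)=\mathbb E\,[f(x_i;Z)-f(x'_i;Z)].$$

### 2.2 Model Classes

For a locally Lipschitz $f$, define the Clarke derivatives
$$\overline\partial_i f(u)=\limsup_{v\to u,\ s\downarrow0}\frac{f(v+se_i)-f(v)}s,\qquad \underline\partial_i f=-\overline\partial_i(-f).$$
They are upper and lower semicontinuous respectively. Call $f$ **tame** if, for each $i$, they agree almost everywhere on every line parallel to the $i$th axis. Every continuous function pieced together from finitely many $C^1$ functions is tame (Appendix A.1). This includes networks built from smooth layers, ReLU and max-pooling.

A **continuous class** $\mathcal F$ is a linear space of tame models, closed under permutations of the features and invertible affine changes of each feature, that is of one of three types:

- (a) it contains all $C^\infty$ functions;
- (b) its members are Lipschitz, and it contains all Lipschitz $C^\infty$ functions;
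- (c) its members are Lipschitz, and it contains all ReLU networks, that is, all continuous piecewise affine functions with finitely many pieces [1].

The $C^1$ models with bounded derivatives, which are the setting of [14], have type (b). The ReLU networks by themselves have type (c). Tree ensembles are treated in Section 4.3.

### 2.3 Axioms

The first six axioms are those of [14].

- **Efficiency:** $\sum_iA_i=f(x)-f(x')$.
- **Linearity:** $A$ is linear in $f$.
- **Dummy:** $A_i=0$ if $f$ does not depend on $u_i$.
- **Symmetry:** $A_i=A_j$ if $f$ is symmetric in $i,j$, $x_i=x_j$ and $x'_i=x'_j$.
- **Demand Monotonicity (DM):** if $f$ is non-decreasing in $u_i$, then $A_i$ is non-decreasing in $x_i$.
- **Affine Scale Invariance (ASI):** $A(Tx,Tx',f\circ T^{-1})=A(x,x',f)$ whenever $T$ replaces one coordinate $u_j$ by $cu_j+t$, with $c\neq0$.
- **Shift and Sign Invariance (SSI):** the case $c=\pm1$ of ASI.
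- **Missingness** (cf. [5, 7]): $A_i=0$ if $x_i=x'_i$.

The **basic axioms** are Efficiency, Linearity, Symmetry, DM, SSI and Missingness. None of them mentions rescaling.

Missingness takes the place of a condition that [14] inherits from [3], namely **non-negative cost-shares**: $A\ge0$ if $x'=0$, $x\ge0$ and $f$ is non-decreasing in all features. Part (ii) below shows that it adds nothing to the hypotheses of [14].

**Lemma 2.1.** *(i) The basic axioms imply Dummy. They also imply that $A_i\ge0$ if $x_i\ge x'_i$ and $f$ is non-decreasing in $u_i$.*

*(ii) On a class of type (b) or (c), Missingness follows from Efficiency, Linearity, Dummy, SSI and non-negative cost-shares.*

*Proof.* (i) Apply DM starting from $x_i=x'_i$, where $A_i=0$. If $i$ is a dummy, apply DM to both $f$ and $-f$.

(ii) By SSI assume $x'=0$ and $x\ge0$. If $f$ is $L$-Lipschitz, both models $L\sum_ju_j\pm f$ are non-decreasing. Dummy, Efficiency and Linearity give $A_i(x,0,\sum_ju_j)=x_i$. Hence $|A_i(x,0,f)|\le Lx_i$. ∎

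### 2.4 Probes

A **probe** is a problem $(z,z',g)$ whose model depends on just two features $a,b$ and has non-zero interaction
$$I=g(z_a,z_b)-g(z_a,z'_b)-g(z'_a,z_b)+g(z'_a,z'_b).$$
Its active set may include other features. For $c\in(0,\infty)^n$, the problem $P_c=(cz,cz',g(\cdot/c))$, with coordinatewise operations, is the same probe in other units. The **unit defect** of $A$ on the probe is
$$\epsilon=\frac{\sup_cA_a(P_c)-\inf_cA_a(P_c)}{|I|}.$$
ASI makes the defect of every probe zero. For the product $u_1u_2$ with baseline $0$, the defect measures how much the fraction of the product credited to feature 1 can vary. For ReLU networks one may use $\min(u_1,u_2)$ instead.

## 3 An Analysis of Demand Monotone Methods

In this section $A$ satisfies the basic axioms on a continuous class. We fix an active set $M$ with $|M|\ge2$. By SSI we take $x'=0$ and $x\geq 0$, with $x_j>0$ exactly for $j\in M$, and we write $A_i(x,f)$.

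A **test model** is a $C^\infty$ function. A **ramp** is a smooth non-decreasing $h:\mathbb R\to[0,1]$ that vanishes near $0$ and attains the value $1$. We will use the following property.

- **(R)** For any ramps $h$ and $\tilde h$, the ramp $h(\cdot/s)$ is at least $\tilde h$ for all small $s>0$, and at most $\tilde h$ for all large $s$.

### 3.1 Attributions as Measures

**Lemma 3.1.** *There are non-negative measures $\mu_i^x$ on the box $[0,x]$ such that the $i$th marginal of $\mu^x_i$ is Lebesgue measure on $[0,x_i]$, and*
$$\int\underline\partial_if\,d\mu_i^x\ \le\ A_i(x,f)\ \le\ \int\overline\partial_if\,d\mu_i^x\qquad(f\in\mathcal F).\tag{1}$$
*Extend $A$ to all test models by $A_i(x,\varphi)=\int\partial_i\varphi\,d\mu_i^x$. On test models:*

- **(P1)** *Efficiency, Linearity, Dummy and Symmetry hold.*
- **(P2)** *$A_i(x,\varphi)\ge0$ if $\varphi$ is non-decreasing in $u_i$.*
- **(P3)** *For a ramp $h$, a test model $w(u_{-i})$ and fixed $x_{-i}$, the value $A_i(x,h(u_i)w(u_{-i}))$ is the same for all $x_i$ with $h(x_i)=1$.*

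*(Proof in Appendix A.2.)*

### 3.2 Pairs of Features

For distinct $i,j\in M$, let $y$ list the coordinates of $x$ other than $x_i,x_j$. For ramps $h,\ell$, choose $x_i,x_j$ with $h(x_i)=\ell(x_j)=1$, and put
$$\Gamma^y_{ij}(h,\ell)=A_i\big(x,h(u_i)\ell(u_j)\big),\qquad p_{ij}(y)=\inf_{h,\ell}\Gamma_{ij}^y(h,\ell).$$
By (P3), the first quantity does not depend on the choice of $x_i$. It equals $1-A_j(x,h(u_i)\ell(u_j))$, so it does not depend on the choice of $x_j$ either.

**Lemma 3.2.** *(i) All values of $\Gamma_{ij}^y$ lie in $[p_{ij}(y),1-p_{ij}(y)]$. Moreover, $\Gamma^y_{ij}(h(\cdot/s),\ell(s\,\cdot))$ tends to $p_{ij}(y)$ as $s\to0$, and to $1-p_{ij}(y)$ as $s\to\infty$.*

*(ii) The number $\inf_yp_{ij}(y)$ is the same for all pairs in $M$.*

*Proof.* (i) Efficiency gives
$$\Gamma^y_{ij}(h,\ell)+\Gamma^y_{ji}(\ell,h)=1.\tag{2}$$
By (P2), $\Gamma^y_{ij}(h,\ell)$ is non-decreasing in $\ell$ for the pointwise order. By (2) it is therefore non-increasing in $h$.

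Now apply Symmetry to $h(u_i)\ell(u_j)+\ell(u_i)h(u_j)$, with $x_i=x_j$ large. This gives
$$\Gamma^y_{ij}(h,\ell)+\Gamma^y_{ij}(\ell,h)=1.\tag{3}$$
So the supremum of $\Gamma^y_{ij}$ is $1-p_{ij}(y)$. The two limits follow from monotonicity and (R).

(ii) Equations (2) and (3) give $p_{ij}=p_{ji}$. Let $m\in M\setminus\{i,j\}$, and fix $r>0$ and the coordinates outside $\{i,j,m\}$. Let $y$ consist of these coordinates and $x_m=r$. Let $\tilde y$ consist of these coordinates and $x_i=r$.

Apply Symmetry to $(h(u_i)+h(u_m))\ell(u_j)$, with $x_i=x_m=r$ and $x_j$ large. By Linearity and Dummy,
$$\Gamma^y_{ij}(h,\ell)=\Gamma^{\tilde y}_{mj}(h,\ell)\quad\text{for all }\ell\text{ and all }h\text{ with }h(r)=1.$$
Every ramp lies below a ramp that equals $1$ at $r$, so this restriction on $h$ changes neither infimum. Thus $p_{ij}(y)=p_{mj}(\tilde y)$. Any two pairs are connected by swaps and replacements of this kind. ∎

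We next show that the probe sees both extremes in Lemma 3.2, whatever its shape.

**Lemma 3.3.** *If some probe with active set $M$ has unit defect $\epsilon$, then*
$$\tfrac{1-\epsilon}2\le\Gamma_{ij}^y(h,\ell)\le\tfrac{1+\epsilon}2$$
*for all distinct $i,j\in M$, all $y$ and all ramps $h,\ell$.*

*Proof.* Reparametrize $g$ affinely so that the probe has baseline $(0,0)$ and explicand $(1,1)$ in the features $a,b$. Up to SSI, its rescalings are exactly the problems $(x,0,g_x)$ with $x \ge 0$ and active set $M$, where $g_x(u)=g(u_a/x_a,u_b/x_b)$.

Fix $y$, and take $x_a=s$ and $x_b=1/s$. Let $\rho_s$ be the image of $\mu_a^x/x_a$ under $u\mapsto(u_a/x_a,u_b/x_b)$. It is a probability measure on $[0,1]^2$ with uniform first marginal. For ramps with $h(1)=\ell(1)=1$, Lemma 3.2 gives
$$\int h'(t)\ell(v)\,d\rho_s(t,v)=\Gamma^y_{ab}(h(\cdot/s),\ell(s\,\cdot))\longrightarrow q,$$
where $q=p_{ab}(y)$ for $s\to0$, and $q=1-p_{ab}(y)$ for $s\to\infty$.

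In either case, a weak limit point $\rho$ satisfies $\int h'(t)\ell(v)\,d\rho=q$ for all such ramps. Let $\ell$ tend pointwise on $[0,1]$ to the indicator of $\{1\}$, and then to that of $(0,1]$. Since $h'$ can be any smooth probability density compactly supported in $(0,1)$, we obtain
$$\rho=dt\otimes\big(q\delta_1+(1-q)\delta_0\big).$$
By compactness $\rho_s\to\rho$. By (1) and semicontinuity, all limit points of $A_a(x,g_x)$ lie between $\int\underline\partial_1g\,d\rho$ and $\int\overline\partial_1g\,d\rho$. These two integrals agree because $g$ is tame. Hence
$$A_a(x,g_x)\longrightarrow g(1,0)-g(0,0)+qI.$$
The two limits differ by $(1-2p_{ab}(y))|I|$. So $1-2p_{ab}(y)\le\epsilon$ for every $y$, and Lemma 3.2 finishes the proof. ∎

### 3.3 From Pairs to All Features

The Shapley weights appear exactly on certain models, with no assumption about units.

**Lemma 3.4.** *Let $T\subseteq M$, and let $h$ be a ramp with $h(\delta)=1$. If $x_j\ge\delta$ for all $j\in T$, then every $i\in T$ has*
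$$A_i\Big(x,\prod_{j\in T}h(u_j)\Big)=\frac1{|T|}.$$

*Proof.* Induct on the number of $j\in T$ with $x_j>\delta$. By (P3), such a feature keeps its attribution when $x_j$ is lowered to $\delta$, so by induction it receives $1/|T|$. The remaining features of $T$ all have value $\delta$, and receive equal amounts by Symmetry. Dummy and Efficiency force that amount to be $1/|T|$. This last step also proves the base case. ∎

Fix $i\in M$. For a ramp $h$ with $h(x_i)=1$, let $\nu_h$ be the projection of $h'(u_i)\mu_i^x$ to $Q$. It is a probability measure, and
$$A_i\big(x,h(u_i)w(u_{-i})\big)=\int w\,d\nu_h.\tag{4}$$

We use Strassen's theorem [12, 4] in the following form. Let $\nu,\nu'$ be probability measures on a compact box or a finite grid. If $\int w\,d\nu\le\int w\,d\nu'$ for all continuous, coordinatewise non-decreasing $w$, then there are $Y\sim\nu$ and $Y'\sim\nu'$ with $Y\le Y'$ almost surely.

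**Lemma 3.5 (Coupling).** *Under the hypothesis of Lemma 3.3, one can couple $Y\sim\nu_h$ with the Shapley corner $Z$ so that $\Pr[Y_j\ne Z_j]\le\epsilon$ for every $j\neq i$.*

*Proof.* Let $\delta=\min_{j\in M}x_j$, and choose a ramp $h_0\ge h$ with $h_0(\delta)=1$.

First we order $\nu_{h_0}$ and $\nu_h$. Let $w$ be a coordinatewise non-decreasing test model. The model $(h_0-h)(u_i)\,w(u_{-i})$ vanishes at $0$ and at $x$, and it is non-decreasing in every feature other than $i$. By (P2) and Efficiency, its attribution to $i$ is at most zero. So $\int w\,d\nu_{h_0}\le\int w\,d\nu_h$.

This inequality extends to continuous non-decreasing $w$ on $Q$: compose $w$ with the nearest-point projection onto $Q$ and mollify. Strassen's theorem now gives $Y^0\sim\nu_{h_0}$ and $Y\sim\nu_h$ with $Y^0\le Y$.

Next fix $j\in M\setminus\{i\}$. For every ramp $\ell$ with $\ell(x_j)=1$, Lemma 3.3 and (4) give $\mathbb E\ell(Y_j^0)\ge(1-\epsilon)/2$ and $\mathbb E\ell(Y_j)\le(1+\epsilon)/2$. Let $\ell$ tend to the indicator of $[x_j,\infty)$ in the first inequality, and to that of $(0,\infty)$ in the second. Then
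$$\Pr[Y_j^0=x_j]\ge\tfrac{1-\epsilon}2,\qquad\Pr[Y_j=0]\ge\tfrac{1-\epsilon}2.$$
Since $0\le Y_j^0\le Y_j\le x_j$, these events are disjoint, and on either of them $Y^0_j=Y_j$. Therefore
$$\Pr\big[Y_j=Y_j^0\in\{0,x_j\}\big]\ge1-\epsilon.\tag{5}$$

Finally we round $Y^0$ to a corner. Given $(Y^0,Y)$, independently set $Z_j=x_j$ with probability $h_0(Y_j^0)$, and $Z_j=0$ otherwise. For $S\subseteq M\setminus\{i\}$, Lemma 3.4 and (4) give
$$\Pr[Z_j=x_j\text{ for all }j\in S]=\mathbb E\prod_{j\in S}h_0(Y_j^0)=\frac1{|S|+1}.$$
This is the probability that all of $S$ precedes $i$ in a random ordering. By inclusion-exclusion, $Z$ has the law of the Shapley corner. On the event in (5) we have $Z_j=Y_j$. For inactive $j$, both are zero. ∎

## 4 Baseline Shapley and its Uniqueness

### 4.1 Axiomatizing BShap with One Model

Feature $j\neq i$ **interacts** with $i$ if some increment $f(u+se_i)-f(u)$ depends on $u_j$. Let $d_i\le n-1$ be the number of active features that interact with $i$. We measure errors against the range of the marginal effects of $i$,
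$$\Omega_i=\int_{\min(x_i,x_i')}^{\max(x_i,x_i')}\Big(\max_{y\in Q}\overline\partial_if(t;y)-\min_{y\in Q}\underline\partial_if(t;y)\Big)\,dt.$$
This quantity does not depend on units. It is at most $2L|x_i-x'_i|$ if $f$ is $L$-Lipschitz in $u_i$.

**Theorem 4.1 (One Model Controls All Models).** *Let $A$ satisfy the basic axioms on a continuous class. Suppose that some probe with active set $M$ has unit defect $\epsilon$. Then for every problem with active set $M$, and every feature $i$,*
$$\big|A_i(x,x',f)-bs_i(x,x',f)\big|\ \le\ d_i\,\epsilon\,\Omega_i.\tag{6}$$

*Proof.* By SSI assume $x'=0$ and $x\ge0$. By Missingness assume $i\in M$. Let $J$ be the set of active features that interact with $i$. Disintegrate $\mu_i^x=dt\,\kappa_t(dy)$, where each $\kappa_t$ is a probability measure on $Q$. Then $\nu_h=\int h'(t)\kappa_t\,dt$.

Let $w:Q\to[0,1]$ be continuous and depend only on $y_J$. Lemma 3.5 and a union bound give
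$$\Big|\int h'(t)\Big(\int w\,d\kappa_t-\mathbb Ew(Z)\Big)dt\Big|\le d_i\epsilon$$
for every smooth probability density $h'$ compactly supported in $(0,x_i)$. So the inner difference is at most $d_i\epsilon$ in absolute value for almost every $t$. Apply this to a countable dense set of such $w$. We find that, for almost every $t$, the $J$-marginal of $\kappa_t$ is within total variation distance $d_i\epsilon$ of the law of $Z_J$.

On $Q$, the function $\overline\partial_if(t;\cdot)$ depends only on $y_J$. Tameness gives $bs_i=\int_0^{x_i}\mathbb E\,\overline\partial_if(t;Z)\,dt$. By (1),
$$A_i-bs_i\le\int_0^{x_i}\Big(\int\overline\partial_if(t;y)\,\kappa_t(dy)-\mathbb E\,\overline\partial_if(t;Z)\Big)dt\le d_i\epsilon\,\Omega_i.$$
Replacing $f$ by $-f$ gives the other inequality. ∎

**Corollary 4.2.** *On every continuous class:*

*(i) BShap is the unique method that satisfies the basic axioms and has, for each active set of size at least two, one probe of zero defect.*

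*(ii) Among methods that are continuous in the explicand, a single probe of zero defect with active set $N$ suffices.*

*(iii) In particular, BShap is the unique method that satisfies Efficiency, Linearity, Symmetry, Missingness, DM and ASI.*

*Proof.* The formula in Section 2.1 shows that BShap has all these properties. For uniqueness in (i), use Theorem 4.1. Problems with at most one active feature are settled by Missingness and Efficiency. For (ii), the explicands with active set $N$ are dense. Part (iii) follows from (i). ∎

By Lemma 2.1(ii), part (iii) on the $C^1$ models with bounded derivatives already implies Corollary 4.3 of [14].

### 4.2 The Bound is Attained

**Theorem 4.3.** *Let $1\le d\le n-1$ and $0\le\epsilon\le1/n$. On the $C^1$ models with bounded derivatives, there are a method satisfying the basic axioms, a probe of defect $\epsilon$, and a problem with the same active set, such that $d_1=d$, $\Omega_1=1$ and (6) is an equality for $i=1$.*

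*Proof.* Order the features uniformly at random. Cut the ordering into consecutive blocks of two, with a final singleton if $n$ is odd. Move the blocks from the baseline to the explicand one after another. Within a block, both features move at unit speed and each stops on arrival, as in the serial method of [3]. Let $W_i$ be the expected value of $\int\partial_if\,du_i$ along this path.

The position of the other features when $u_i$ passes a given value does not depend on how much further $u_i$ will travel. Hence $W$ satisfies DM. The other basic axioms are immediate. A given pair forms a block with probability $\pi=\lfloor n/2\rfloor/\binom n2\ge1/n$. Put
$$A=(1-\epsilon/\pi)\,bs+(\epsilon/\pi)\,W.$$

Take baseline $0$ and explicand $(1,\dots,1)$, and a ramp $h$ with $h'$ compactly supported in $(0,1)$. The probe $h(u_1)h(u_2)$ has $I=1$. Conditional on $\{1,2\}$ not being a block, feature 1 receives $1/2$ in any units. If $\{1,2\}$ is a block, feature 1 receives a value in $[0,1]$, and both endpoints occur for sufficiently unequal units. So the defect of $A$ is exactly $\epsilon$.

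Let $\beta:\mathbb R\to[0,1]$ be smooth, compactly supported in $(0,1)$, and equal to $1$ on the support of $h'$. Set
$$f(u)=h(u_1)\Big(1-\prod_{j=2}^{d+1}\big(1-\beta(u_j)\big)\Big).$$
Then $d_1=d$ and $\Omega_1=1$. The model vanishes at every corner of the cube, so $bs_1=0$. A path of $W$ gives feature 1 the value $1$ if it shares a block with one of $2,\dots,d+1$, and $0$ otherwise. Thus $A_1=(\epsilon/\pi)\,d\pi=d\epsilon$. ∎

**Remark 4.4.** No probe can be omitted from Corollary 4.2(i). Use $W$ on the problems with one chosen active set, and BShap on all other problems. The resulting method satisfies the basic axioms.

### 4.3 BShap and Tree Ensembles

A **step** is the indicator of $(t,\infty)$ or $[t,\infty)$, and $t$ is its threshold. A **tree ensemble** is a finite linear combination of products of steps of single features, including the empty product. A problem is **off-threshold** if its model can be written so that no step of any feature $j$ has threshold $x'_j$.

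Write $f=w_0(u_{-i})+\sum_rh_r(u_i)w_r(u_{-i})$ with distinct steps $h_r$. For trees, $\Omega_i$ is the sum of $\max_Qw_r-\min_Qw_r$ over those $r$ with $h_r(x_i)\ne h_r(x'_i)$.

**Theorem 4.5.** *Theorem 4.1 holds on the class of tree ensembles, provided that the probe and the problem are off-threshold. In particular, the basic axioms and ASI force agreement with BShap on all off-threshold problems. (Proof in Appendix A.3.)*

**Example 4.6 (Failure of Uniqueness at a Threshold).** On tree ensembles, put $x^+=x'+\eta(x-x')$ and
$$A(x,x',f)=bs(x^+,x',f)+bs(x,x^+,f).$$
The right side is constant for all sufficiently small $\eta>0$, and we use that value.

Let $f$ be non-decreasing in $u_i$. On each side of $x'_i$, the first term of $A_i$ is constant in $x_i$ and the second is non-decreasing. Both terms are non-negative for $x_i>x'_i$ and non-positive for $x_i<x'_i$. So DM holds, and the other axioms of Section 2.3 are inherited from BShap.

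Now take $f=\mathbf 1[u_1>0]\,\mathbf 1[u_2>1/2]$, $x'=(0,0)$ and $x=(1,1)$. This method returns $(0,1)$, while BShap returns $(1/2,1/2)$.

### 4.4 The Role of Missingness

Missingness cannot be replaced by Dummy, even under full ASI.

**Example 4.7 (Failure of Uniqueness without Missingness).** Take $n=2$ and a class of type (b) or (c). Let $\mathsf m$ be a mean (a positive linear functional with $\mathsf m(1)=1$) on the bounded functions on $\mathbb R$ that is invariant under affine bijections. One exists because the affine group is solvable, hence amenable. For the class of ReLU networks, the average of the limits at $\pm\infty$ serves equally well. Define
$$R_1=\mathsf m\big(f(x_1,\cdot)-f(x'_1,\cdot)\big)-\big(f(x_1,x'_2)-f(x'_1,x'_2)\big),$$
define $R_2$ symmetrically, and put
$$A_1=bs_1+\tfrac12(R_1-R_2),\qquad A_2=bs_2+\tfrac12(R_2-R_1).$$
Efficiency, Linearity, Symmetry and ASI are clear. If either feature is a dummy, then $R_1=R_2=0$, so Dummy holds. DM holds because $R_2$ does not involve $x_1$, and
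$$bs_1+\tfrac12R_1=\tfrac12\big(f(x_1,x_2)-f(x'_1,x_2)\big)+\tfrac12\mathsf m\big(f(x_1,\cdot)-f(x'_1,\cdot)\big).$$
Take $x'=(0,0)$ and $x=(1,1)$. Let $f$ be compactly supported, equal to $1$ at $(1,0)$ and to $0$ at the other three corners. An invariant mean vanishes on compactly supported functions, so $A=(0,0)$, while BShap gives $(1/2,-1/2)$.

## 5 Conclusions

Given the basic axioms, the effect of units on one two-feature model controls the distance to BShap on all models, with an optimal constant. Uniqueness is the case in which units have no effect on that model. It holds for smooth models and ReLU networks, and for tree ensembles whose thresholds avoid the baseline.

## A Proofs

### A.1 Piecewise Smooth Models are Tame

Let $f$ be continuous, with $f(u)\in\{f_1(u),\dots,f_r(u)\}$ for $C^1$ functions $f_k$. Near any point $u$, only pieces with $f_k(u)=f(u)$ are used.

Consider a line in direction $i$. A point where $f_k=f_l$ but $\partial_if_k\ne\partial_if_l$ is an isolated zero of $f_k-f_l$ on the line, so there are countably many such points. At every other point $u$, the pieces that agree with $f$ at $u$ share one value of $\partial_i$, which is the derivative of $f$ along the line. This derivative is locally bounded, so $f$ is its integral along every such line, and $f$ is locally Lipschitz.

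Difference quotients near a non-exceptional point $u$ are thus averages of nearby derivatives of pieces that agree with $f$ at $u$. They converge to the shared value, so $\overline\partial_if(u)=\underline\partial_if(u)$. ∎

### A.2 Proof of Lemma 3.1

Let $\mathcal C$ be the algebra of all continuous functions on $\mathbb R^n$ for type (a), and of bounded continuous functions otherwise.

*A positive functional.* Let $B$ be a linear functional on $\mathcal F$ that is non-negative on models non-decreasing in $u_i$. For $\phi\in\mathcal C$ put
$$P(\phi)=\inf\{B(f):f\in\mathcal F,\ \underline\partial_if\ge\phi\}.$$
The set is non-empty: integrate a smooth majorant of $\phi$ for type (a), and use a multiple of $u_i$ otherwise. If $f_1$ is admissible for $\phi$ and $f_2$ for $-\phi$, then $f_1+f_2$ is non-decreasing in $u_i$, so $B(f_1)\ge-B(f_2)$. Thus $P$ is finite, and it is sublinear.

Hahn-Banach gives a linear $\Lambda\le P$. In other words,
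$$\Lambda(\phi)\le B(f)\ \text{ if }\phi\le\underline\partial_if,\qquad B(f)\le\Lambda(\phi)\ \text{ if }\overline\partial_if\le\phi.\tag{7}$$
Any linear $\Lambda$ satisfying (7) is positive and has $\Lambda(1)=B(u_i)$.

For $\varphi\in C_c^\infty$ there are $f_k\in\mathcal F$ with $\operatorname{Lip}(f_k-\varphi)\to0$. Take $f_k=\varphi$ for types (a) and (b). For type (c), interpolate $\varphi$ on standard triangulations with mesh tending to zero. Applying (7) with $\phi=\partial_i\varphi\pm\operatorname{Lip}(f_k-\varphi)$ gives
$$\Lambda(\partial_i\varphi)=\lim_kB(f_k).\tag{8}$$

*The measures.* By Lemma 2.1(i) we may take $B=A_i(x,\cdot)$. Let $\Lambda_i$ be any linear functional satisfying (7) for this $B$, so that $\Lambda_i(1)=x_i$. By the Riesz theorem, $\Lambda_i$ is given on compactly supported functions by a finite measure $\mu_i$. Efficiency and (8) give
$$\sum_i\int\partial_i\varphi\,d\mu_i=\varphi(x)-\varphi(0)\tag{9}$$
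for $\varphi\in C_c^\infty$. Cutoffs and dominated convergence extend (9) to bounded smooth $\varphi$ with bounded gradient.

Taking $\varphi$ to depend only on $u_i$ shows that the $i$th marginal of $\mu_i$ is Lebesgue measure on $[0,x_i]$. Next take $\varphi=\arctan(u_i)\beta(u_j)$, where $j\ne i$ and $\beta\ge0$ is a smooth bump supported outside $[0,x_j]$. The $j$th term of (9) and its right side vanish, so $\int\beta(u_j)(1+u_i^2)^{-1}d\mu_i=0$. Hence $\mu_i$ is supported on $[0,x]$.

Let $\chi$ be a compactly supported continuous cutoff, with $0\le\chi\le1$ and $\chi=1$ on $[0,x]$. Then $\Lambda_i(1-\chi)=x_i-x_i=0$. By Cauchy-Schwarz,
$$\Lambda_i\big(\phi(1-\chi)\big)^2\le\Lambda_i(\phi^2)\,\Lambda_i\big((1-\chi)^2\big)=0.$$
So $\Lambda_i(\phi)=\int\phi\,d\mu_i$ for all $\phi\in\mathcal C$.

The function $\underline\partial_if$ is lower semicontinuous and locally bounded, and it is bounded for types (b) and (c). It is therefore an increasing limit of members of $\mathcal C$. Monotone convergence and (7) give the first inequality in (1), with $\mu_i^x=\mu_i$. The second follows on replacing $f$ by $-f$.

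*The properties.* Linearity, Dummy and (P2) are immediate. For Efficiency and Symmetry, multiply the test model by a smooth radial cutoff equal to $1$ near the box. Efficiency is then (9). If $\varphi$ is symmetric in $i,j$, average each $f_k$ with its image under the swap of $i$ and $j$. Symmetry then follows from (8).

For (P3), let $\tilde x$ be obtained from $x$ by increasing $x_i$. By DM, the first step applies to $B=A_i(\tilde x,\cdot)-A_i(x,\cdot)$ and gives a positive functional $\Lambda'$. The sum $\Lambda_i+\Lambda'$ satisfies (7) for $A_i(\tilde x,\cdot)$. It is therefore a measure on $[0,\tilde x]$ whose $i$th marginal is Lebesgue measure on $[0,\tilde x_i]$, and by (8) it computes $A_i(\tilde x,\cdot)$ on test models.

Subtracting marginals shows that $\Lambda'$ is a non-negative measure carried by $\{u_i\ge x_i\}$. If $h(x_i)=1$, then $\partial_i(h(u_i)w(u_{-i}))$ vanishes on this set. This proves (P3). ∎

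### A.3 Proof of Theorem 4.5

Normalize $x'=0$ and $x\ge0$ as before. Test models are now tree ensembles, and ramps are steps with positive threshold. Property (R) still holds. Properties (P1) and (P2) follow from the axioms and Lemma 2.1(i).

Let $h$ be any step, and let $|w|\le K$. Both models $h(u_i)(K\pm w(u_{-i}))$ are non-decreasing in $u_i$. If $\tilde x$ and $x$ differ only in coordinate $i$, DM therefore gives
$$|A_i(\tilde x,hw)-A_i(x,hw)|\le K\,|h(\tilde x_i)-h(x_i)|.$$
This proves (P3). With Missingness it also gives
$$A_i(x,hw)=0\quad\text{if }h(x_i)=h(0).\tag{10}$$
Lemmas 3.2 and 3.4 use only (R) and (P1)–(P3), so they remain valid.

*The probe.* Normalize the probe as in Lemma 3.3. Write $g$ as a sum of univariate terms and terms $c_rh_r(u_a)\ell_r(u_b)$. Consider a term that is univariate, or has a step that is constant on $[0,1]$. It contributes nothing to $I$. By Dummy, (10) and Efficiency, its attributions do not depend on the units.

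The probe is off-threshold, so the remaining terms are products of ramps, and their coefficients sum to $I$. By Lemma 3.2(i), the limits of $A_a(x,g_x)$ as $s\to0$ and $s\to\infty$ again differ by $(1-2p_{ab}(y))|I|$. Thus Lemma 3.3 holds.

*The coupling.* Fix the problem, a feature $i\in M$ and a ramp $h$ with $h(x_i)=1$. Choose $h_0$ as in Lemma 3.5. The steps of $f$, together with $h_0$ in each coordinate, divide $\mathbb R^{N\setminus\{i\}}$ into finitely many cells $C$. Define $\nu_h(C)=A_i(x,h\mathbf 1_C)$, and define $\nu_{h_0}$ likewise. These are probability distributions, and (4) holds for every $w$ that is constant on cells.

If a step $\ell(u_j)$ is constant on $[0,x_j]$, then (10) for feature $j$ and Efficiency give $\int\ell\,d\nu_h=\ell(x_j)$. The same holds for $\nu_{h_0}$. So cells that miss $Q$ have no mass. The other cells form a product of finite chains. Represent them by a grid in $Q$ that contains the corners, which is possible because $h_0$ separates $0$ from $x_j$ for each active $j$.

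The proof of Lemma 3.5 now applies on this grid, with its two approximation steps replaced as follows. First, a non-decreasing function on the grid extends, through the projection onto $Q$, to a non-decreasing tree ensemble that is constant on cells. Second, the events $Y_j^0=x_j$ and $Y_j\ne0$ are indicated by the last and the first step separating $0$ from $x_j$. These steps are ramps because the problem is off-threshold.

*The bound.* Expand $f=w_0+\sum_rh_rw_r$. By Dummy and (10), only terms with $h_r(x_i)\ne h_r(0)$ contribute to $A_i$ or to $bs_i$. For these terms $h_r$ is a ramp. Each $w_r$ with $r\ge1$ is an increment of $f$ in direction $i$, so on $Q$ it depends only on the $d_i$ active features that interact with $i$. The coupling for $h=h_r$ gives
$$|A_i(x,h_rw_r)-\mathbb Ew_r(Z)|\le d_i\epsilon\,\big(\max_Qw_r-\min_Qw_r\big).$$
Summing over these terms proves (6). ∎
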